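# Token Patterns and the Sample Complexity of Attention-Indexed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, the scores that an extensive-rank attention head assigns to different pairs of independent tokens become independent Gaussians. The limiting loss and the limiting SGD dynamics therefore cannot tell whether the scores used by a task share a query, form a chain, or involve disjoint tokens. We show that the sample complexity can. For Gaussian teachers with any fixed number of tokens and heads, and a general noisy label, we determine the exponent $\theta_*$ of weak recovery: a polynomial-time algorithm succeeds with $d^{\theta_*+\varepsilon}$ samples, and low-degree estimators fail with $d^{\theta_*-\varepsilon}$. The exponent is obtained by differentiating the Gaussian limit in the token covariance as well as in the mean. For the parity of $m\ge2$ untied scores it equals $(m+\max\{r,2\})/2$, where $r$ counts the odd components of the token pattern, whereas the generative exponent predicts $m$. In general $\theta_*$ is rational, and its possible fractional parts are exactly the rationals in $[0,1/2]$.

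## 1 Introduction

An attention head [1] scores every pair of tokens with one shared matrix, whose rank in practice grows with the embedding dimension $d$. In this regime the scores obey a central limit theorem, which is the starting point of the existing theory. This raises two questions. Does the difficulty of a task depend on how its scores are arranged on the tokens, even when the Gaussian limit does not? If so, what quantity gives the number of samples?

Attention-indexed models were introduced in [2] and studied there and in [3] with $\Theta(d^2)$ samples. Xu, Sagitova, Zdeborová and Krzakala [4] prove the Gaussian limit for general heads and derive the limiting dynamics of online SGD. They give conditions under which weak recovery does or does not occur with $\Theta(d^2\log d)$ samples, and leave larger sample sizes open. Other work treats finite-rank attention [5], algorithms for softmax layers [6], and nonparametric rates [7]. For Gaussian designs, polynomial sample exponents are given by the generative exponent [8, 9]. Applied to a problem with $d^2$ unknowns and generative exponent $o^\star$, that theory predicts $d^{\max\{2,o^\star\}}$ samples.

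In this work, we show that the prediction fails in a way that depends on the tokens. Let the label be the noisy product of the signs of $m\ge2$ scores $G_{ij}$ of one head, with independent tokens. In all nine cases below these scores are asymptotically i.i.d. and $o^\star=m$. The true exponents are as follows.

| Pattern | Untied head | Centered symmetric head | Tied head |
|---|---|---|---|
| Star: $G_{12},G_{13},G_{14},\dots$ | $1+m/2$ | $1+m/2$ | $2$ |
| Chain: $G_{12},G_{23},G_{34},\dots$ | $m$ | $1+m/2$ | $2$ |
| Matching: $G_{12},G_{34},G_{56},\dots$ | $m$ | $m$ | $2$ |

The reason is that the learner sees the Gram matrix of the tokens, which fluctuates at order $d^{-1/2}$. Given the tokens, two scores with a common query have a known correlation of that order. One factor $d$ in the sample size thus removes two Hermite degrees, where the generative exponent charges $d^2$.

We make three contributions.

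- **A formula for the exponent.** For any fixed numbers of tokens and heads, we express $\theta_*$ as a max–min problem over the vanishing orders of the Gaussian limit.
- **Matching bounds.** We give a polynomial-time algorithm above $\theta_*$, and a low-degree lower bound for estimation below it.
- **Explicit values.** We compute $\theta_*$ for every parity pattern, for every label read from one query, and for every label read from one tied head. We also determine which fractional parts occur.

Several ideas come from earlier work. Joshi, Koubbi, Misiakiewicz and Srebro [10] observed that the norm of a Gaussian input lowers the relevant harmonic degree. The Gram matrix plays this role here, and it also changes the sample exponent. A different failure of Gaussian equivalence, for random features, appears in [11]. Our lower bound adapts the cumulant method of Schramm and Wein [12], in the dual form of [13], to the sample-wise degree of [14]. Our algorithm combines tensor unfolding and power iteration [15, 8, 9] with staircase learning [16].

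Section 2 defines the model and the exponent, Section 3 states the two bounds, and Section 4 evaluates the formula. All proofs are in the appendices.

## 2 Attention-indexed models and their sample exponent

Fix $L$ tokens, $K$ teacher components, signs $\sigma_k\in\{\pm1\}$, and shifts $t_k\in\mathbb R$, with $t_k=0$ when $\sigma_k=-1$. The learner knows the model and receives $n$ samples $(X,y)$, which are independent given the teacher.

**Assumption 1.**

1. The token matrix $X\in\mathbb R^{L\times d}$ has i.i.d. columns with law $\mathcal N(0,\mathcal C)$, where $\mathcal C\succ0$.
2. The components are $S_k=t_kI+B_k/\sqrt d$. Here $B_k=(N_k+\sigma_kN_k^\top)/\sqrt2$, and the $N_k\in\mathbb R^{d\times d}$ have independent standard Gaussian entries. The scores are
$$G_k=d^{-1/2}\big(XS_kX^\top-d\,t_k\,\mathcal C\big)\in\mathbb R^{L\times L}.$$
3. Given $G=(G_1,\dots,G_K)$, the label has density $p(y\mid G)\in[\delta,1/\delta]$ with respect to a probability measure $\nu$, for some $\delta>0$. The function $p$ does not depend on $d$ and is not almost everywhere constant in $G$.

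**Remark.** Heads are fixed linear combinations of the components, which we absorb into $p$. An *untied head*, with i.i.d. entries, is $(S_1+S_2)/\sqrt2$ with $\sigma=(1,-1)$ and $t=0$. A *centered symmetric head* has $\sigma=1$ and $t=0$. A *tied head* has $\sigma=1$ and $t>2$, so that it equals $WW^\top$ with high probability. Every admissible value of the covariance parameters $(q^{(1)},q^{(2)})$ of [4] arises from such combinations. Condition 3 holds for any nonconstant finite label that is replaced by a uniform one with a fixed small probability.

Let $\mathcal Z_k$ be the space of $L\times L$ matrices with $Z^\top=\sigma_kZ$, and put $\mathcal Z=\bigoplus_k\mathcal Z_k$. Let $Z\in\mathcal Z$ have the law of $B=(B_k)_k$ in dimension $L$. For $M\in\mathcal Z$ and $C\succ0$, define
$$F_y(M,C)=\mathbb E_Z\;p\big(y\mid M+C^{1/2}ZC^{1/2}\big),$$
with products taken componentwise. This is the label density in the Gaussian limit of [4, Theorem 1], with score mean $M$ and token covariance $C$.

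For a multi-degree $\mathbf o\in\mathbb N^K$, let $\nabla^{\mathbf o}$ collect the derivatives of order $o_k$ in each $M_k$. For a symmetric matrix $R$, write $tR=(t_kR)_k$. Define
$$c_{\mathbf o}=\min\Big\{c\ge0:\ \partial_\epsilon^c\,\nabla^{\mathbf o}F_y(tR,\mathcal C+\epsilon R)\big|_{\epsilon=0}\ne0\text{ on a set of }(y,R)\text{ of positive measure}\Big\},$$
with $\min\emptyset=\infty$.

A *change of basis* is an orthogonal mixing of the symmetric components among themselves and of the antisymmetric ones among themselves. It preserves Assumption 1, but may change the numbers $c_{\mathbf o}$. The **sample exponent** is
$$\theta_*=2+\sup_{\text{bases}}\ \sup_{a\in[0,1]^K}\ \inf_{\mathbf o,\,k:\ o_k\ge1}\big[c_{\mathbf o}+\langle a,\mathbf o\rangle-2a_k\big].\tag{1}$$
Since $F_y(\cdot,\mathcal C)$ is analytic and nonconstant for a positive-measure set of $y$, some $\mathbf o\ne0$ has $c_{\mathbf o}=0$. Hence $2\le\theta_*<\infty$.

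The following heuristic motivates (1). Suppose that each $B_k$ is known with squared cosine $d^{-a_k}$. Take a term of multi-degree $\mathbf o$, leave one factor $B_k$ open, and replace the others by their estimates. With $d^\theta$ samples, this estimates $B_k$ with squared cosine
$$d^{\,\theta-2-c_{\mathbf o}-\langle a,\mathbf o\rangle+a_k}.$$
This is an improvement exactly when $\theta-2$ exceeds the bracket in (1). So $\theta_*$ is the cost of the worst bottleneck. The restriction $a_k\le1$ reflects that an effective squared cosine $1/d$ is free, as in landscape smoothing [17].

**Example (a star with three scores).** Let $y=\operatorname{sign}(G_{12}G_{13}G_{14})$ for an untied head, up to noise. Averaging $y\,\langle x_2,x_3\rangle\,x_1x_4^\top$ gives squared cosine $q\asymp n/d^3$. Inserting this estimate into two of the three scores gives $nq^2/d^2$. The second step improves on the first when $n\gg d^{5/2}$, and indeed $\theta_*=5/2$.

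## 3 Weak recovery and its sample complexity

### 3.1 An efficient algorithm

As in [4], we measure recovery after removing the multiple of the identity. Running time counts real arithmetic operations and evaluations of finitely many fixed functions determined by the model.

**Theorem 1.** *Under Assumption 1, let $\theta>\theta_*$. There are a constant $c>0$ and a polynomial-time algorithm that uses at most $d^\theta$ samples and returns $\hat S\in\mathbb R^{d\times d}$ with*
$$\lim_{d\to\infty}\mathbb P\left(\max_k\frac{|\langle\hat S,B_k\rangle|}{\|\hat S\|_F\|B_k\|_F}\ge c\right)=1.$$

The algorithm weights tensor products of tokens by a function of the label and of the Gram matrix. It contracts these tensors with earlier estimates a bounded number of times, and may finish with one singular vector computation.

The main difficulty is that a tensor can contain terms much larger than the one we want. They come from other heads, from shared tokens, and from products of teacher matrices. Appendix C.1 shows that either these terms are harmless after contraction, or one of them is already large enough for a spectral method.

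### 3.2 A matching lower bound

An estimator has *sample degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ samples. The dependence on each of those samples is arbitrary. The class contains all polynomials of degree $D$, and all statistics that our algorithm computes before its final singular vector.

**Theorem 2.** *Under Assumption 1, let $\theta<\theta_*$ and $n\le d^\theta$. There is $\eta>0$ with the following property. For every fixed polynomial $x$ in finitely many entries of $B_1,\dots,B_K$, all large $d$, and every estimator $f$ of sample degree at most $d^\eta$,*
$$\mathbb E(f-x)^2\ge\operatorname{Var}(x)-d^{-\eta}.$$

The choice $x=(B_k)_{12}(B_l)_{34}$ covers recovery up to a sign or a rotation of the heads. As usual for low-degree bounds, the theorem concerns this class of estimators and not all polynomial-time algorithms.

The proof, in Appendix C.2, bounds the best correlation by a sum over connected Gaussian diagrams. Summing the brackets of (1) along a spanning tree controls every diagram.

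## 4 The role of the token pattern

Take $\mathcal C=I$ and independent heads, either all untied or all centered symmetric. A *pattern* is a set of distinct scores $G^{(h)}_{ij}$ with $i\ne j$. For symmetric heads the pair $\{i,j\}$ is unordered.

Two untied scores are *adjacent* if they belong to the same head and have the same query $i$ or the same key $j$. Two symmetric scores are adjacent if they belong to the same head and share a token. The *parity* of a pattern is the product of the signs of its scores, flipped with a fixed probability in $(0,1/2)$.

**Corollary 1.** *Suppose that a pattern has $m\ge2$ scores, and that $r$ connected components of its adjacency graph have odd size. Its parity has*
$$\theta_*=\frac{m+\max\{r,2\}}2.$$

For a general label, put $o^\star=\min\{|\mathbf o|\ge1:c_{\mathbf o}=0\}$. When $t=0$, this is the generative exponent of the Gaussian limit. The star and the matching turn out to be the extreme cases.

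**Corollary 2.** *Under Assumption 1:*

1. *$\max\{2,1+o^\star/2\}\le\theta_*\le\max\{2,o^\star\}$.*
2. *The lower bound is attained if $\mathcal C=I$ and the label depends only on the scores $G_{1j}$, $j\ge2$, of one untied head.*
3. *For a single tied head, $\theta_*=2$ for every label and every $\mathcal C$.*

Part 3 is a teacher-side counterpart of the symmetry breaking found in [4] for tied students. The identity part of the teacher adds an observed shift of order one to every score.

Finally, one task can supply the starting estimate for another. This produces exponents beyond the half-integers.

**Corollary 3.** *The exponent $\theta_*$ is rational, and its fractional part lies in $[0,1/2]$. Every rational in $[0,1/2]$ occurs, already for one centered symmetric head.*

For example, the parity of a five-score star has exponent $7/2$, and that of a four-score matching has exponent $4$. Observing both, on disjoint tokens and with the same symmetric head, gives $10/3$.

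## 5 Conclusion and future work

The Gaussian limit at the true token covariance does not determine how many samples are needed to learn attention. Its derivatives in the covariance supply the missing information, which includes how the scores share tokens. Formula (1) turns these derivatives into the exact exponent, in the sense of Theorems 1 and 2.

Our teachers are Gaussian. For other spectra, including products of Gaussian factors of proportional width, the higher trace moments of [4] may add further terms to (1). We also do not determine the escape time of plain SGD on a fixed loss, or the cost of recovering the remaining heads after the first.

## A Notation

The norm $\|\cdot\|$ is Euclidean for vectors, matrices and tensors, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\mathbf 1_k$ for a basis vector of $\mathbb R^K$, and $v[I]$, $A[I,J]$ for restrictions to index sets. Implicit constants never depend on $d$. A bound $O(d^{-\infty})$ means $O(d^{-N})$ for every $N$. We use Wick products, the diagram formula and hypercontractivity as in [18].

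For one sample, set
$$C=XX^\top/d,\qquad R=\sqrt d\,(C-\mathcal C),\qquad E=(XX^\top)^{-1/2}X,\qquad Z_k=EB_kE^\top.$$
The rows $e_1,\dots,e_L$ of the *frame* $E$ are orthonormal. With the inner product $\frac12\sum_k\operatorname{Tr}(Z_kZ_k'^\top)$, the law of $Z$ from Section 2 is the standard Gaussian law on $\mathcal Z$.

Let $U_{ijk}=\mathsf f_i\mathsf f_j^\top+\sigma_k\mathsf f_j\mathsf f_i^\top\in\mathcal Z_k$, where $(\mathsf f_i)$ is the standard basis of $\mathbb R^L$. We write $\partial_{ijk}$ for the derivative along $U_{ijk}$ and call $k$ its *type*. These directions span $\mathcal Z$.

## B Theory in Section 2

Let $\partial^\alpha$ be a product of derivatives $\partial_{ijk}$. With $C=\mathcal C+\epsilon R$, define
$$H_\alpha(y,R,\epsilon)=\partial^\alpha_U\,F_y\big(tR+C^{1/2}UC^{1/2},\,C\big)\big|_{U=0}.$$

**Lemma 1.**

1. *The frame $E$ is uniform and independent of $R$. Given $X$, the vector $Z$ is standard Gaussian, and $G=tR+C^{1/2}ZC^{1/2}$. For two frames $E,E'$, the cross-covariance of $Z$ and $Z'$ preserves types and has norm at most $\|EE'^\top\|_{\rm op}^2$.*
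2. *Up to constant factors, the numbers $H_\alpha(y,R,d^{-1/2})$ are the Hermite coefficients of $Z\mapsto p(y\mid G)$. If $\alpha$ has multi-degree $\mathbf o$ and $c\le c_{\mathbf o}$ is a nonnegative integer, then*
$$H_\alpha=\epsilon^cD_{\alpha,c}(y,R)+O\big((\epsilon\|R\|)^{c+1}\big),\qquad D_{\alpha,c}=O(\|R\|^c),$$
*uniformly over almost all $(y,R)$ with $\epsilon\|R\|$ small. The function $D_{\alpha,c}$ is smooth in $R$, with local bounds uniform in $y$. If $c=c_{\mathbf o}$, it is not almost everywhere zero for some $\alpha$ of multi-degree $\mathbf o$.*

*Proof.* Part 1 follows from the invariance of $X$ under right rotations, from $X=\sqrt d\,C^{1/2}E$, and from
$$\operatorname{Cov}(u^\top B_kv,\,u'^\top B_kv')=\langle u,u'\rangle\langle v,v'\rangle+\sigma_k\langle u,v'\rangle\langle v,u'\rangle.\tag{2}$$

The Hermite coefficients of a function $\psi$ are multiples of the derivatives of $U\mapsto\mathbb E\psi(Z+U)$ at zero. The function $F_y$ integrates a bounded function against a nondegenerate Gaussian density. Each of its derivatives in $(M,C)$ is therefore bounded, uniformly in $y$, in $M$, and in $C$ near $\mathcal C$. The map $U\mapsto C^{1/2}UC^{1/2}$ is invertible, smooth in $C$, and preserves types. So it does not change vanishing orders in $\epsilon$, and Taylor's theorem gives part 2. ∎

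The numbers $c^{(o)}=\min_{|\mathbf o|=o}c_{\mathbf o}$ do not depend on the basis. Put $\kappa=\min_{o\ge1}(c^{(o)}+o)$.

**Lemma 2.**

1. *If $1\le c_{\mathbf o}<\infty$, then $c_{\mathbf o+2\mathbf 1_l}\le c_{\mathbf o}-1$ for some $l$.*
2. *For every scalar $a\in[0,1]$, $\theta_*\ge2+\inf_{o\ge1}[c^{(o)}+(o-2)a]$. In particular $\theta_*\ge\kappa$.*
3. *We have $\theta_*\le c^{(o)}+o$ for every $o\ge2$, and $\theta_*\le\max\{2,\kappa+\frac12\}$.*

*Proof.* By the heat equation, $\partial_\epsilon F_y(M,\mathcal C+\epsilon R)=\sum_l\mathcal D_lF_y$. Here $\mathcal D_l$ is a combination of second derivatives in $M_l$, with coefficients polynomial in $(\epsilon,R)$. If part 1 failed, the $\epsilon$-derivative of $\nabla^{\mathbf o}F_y$ would be $O(\epsilon^{c_{\mathbf o}})$, contradicting the definition of $c_{\mathbf o}$.

Part 2 is (1) with all $a_k$ equal.

For part 3, fix a basis and $a$. If $|\mathbf o|\ge2$, choose $k$ to maximize $a_k$ on the support of $\mathbf o$. Then $\langle a,\mathbf o\rangle-2a_k\le|\mathbf o|-2$, which proves the first bound.

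It remains to treat the case where $\kappa$ is attained at $\mathbf o=\mathbf 1_k$. The bracket in (1) is then $\kappa-1-a_k$, which is at most zero if $\kappa=1$. If $\kappa\ge2$, part 1 gives a pair $(\mathbf 1_k+2\mathbf 1_l,\,l)$ with bracket at most $\kappa-2+a_k$. The smaller of these two brackets is at most $\kappa-\frac32$. ∎

## C Theory in Section 3

### C.1 Proof of Theorem 1

Fix $\theta>\theta_*$ and put $n=\lceil d^\theta\rceil$. Since $\theta$ is arbitrary, it suffices to succeed with $O(nd^{2\eta})$ samples for every small $\eta>0$.

Write $\bar B_k=B_k/d$. A *block* is a subset of $\{1,\dots,d\}$ of size $\lfloor\beta d\rfloor$, where $\beta>0$ is a small constant. For disjoint blocks $I,J$, the matrix $\bar B_k[I,J]$ has norm $\beta+o_{\mathbb P}(1)$ and operator norm $O_{\mathbb P}(d^{-1/2})$.

#### C.1.1 Tensor features

Choose disjoint blocks $I_1,J_1,\dots,I_o,J_o$ and tokens $i_\ell,j_\ell$. We say that $I_\ell$ carries $i_\ell$ and that $J_\ell$ carries $j_\ell$. For a set $\mathcal S$ of *legs* $\ell\in\{1,\dots,o\}$, define
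$$\xi_\ell=d\;e_{i_\ell}[I_\ell]\,e_{j_\ell}[J_\ell]^\top,\qquad \xi_{\mathcal S}=\bigotimes_{\ell\in\mathcal S}\xi_\ell,\qquad \xi=\xi_{\{1,\dots,o\}}.$$
We have $\|\xi_\ell\|\le d$, and the entries of $\xi_{\mathcal S}$ have bounded moments of every order.

The law of $E$ is unchanged when its columns are multiplied by independent signs. Distinct entries of $\xi_{\mathcal S}$ then receive distinct multilinear monomials in these signs. Hypercontractivity for signs, followed by Minkowski's inequality, gives
$$\|\langle\xi_{\mathcal S},U\rangle\|_{L^q}=O(\|U\|)\qquad\text{for every fixed }q\text{ and every tensor }U.\tag{3}$$

Given $E$, the coordinates of $Z$ and the variables $\langle\xi_\ell,\bar B_k[I_\ell,J_\ell]\rangle$ are jointly Gaussian linear functions of $B$. Call them *basic variables*.

**Lemma 3.** *Let $\Psi$ be a Wick product of $j$ basic variables, and let $w=w(E)$. Then*
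$$\mathbb E_B\big\|\mathbb E_E[w\,\Psi\,\xi_{\mathcal S}]\big\|^2=O\big(\mathbb E[w^2]\,d^{|\mathcal S|-j}\big).$$
*The same holds for $\Psi=\psi(Z)$, if $\|\psi\|_{L^2}\le1$ and $\psi$ has no Hermite component of degree below $j$.*

*Proof.* With an independent frame $E'$, the left side equals
$$\mathbb E_{E,E'}\big[ww'\;\mathbb E_B[\Psi\Psi']\;\langle\xi_{\mathcal S},\xi'_{\mathcal S}\rangle\big].$$
Let $\Delta$ be the largest of the numbers $|\langle e_i[I],e'_{i'}[I]\rangle|$, where $I$ is one of the blocks or the whole index set. Every $L^q$ norm of $\Delta$ is $O(d^{-1/2})$. By (2), basic variables of different frames have covariance $O(\Delta^2)$. Hence $\mathbb E_B[\Psi\Psi']=O(\Delta^{2j})$ in both cases. Also $|\langle\xi_{\mathcal S},\xi'_{\mathcal S}\rangle|\le(d\Delta)^{2|\mathcal S|}$. The Cauchy–Schwarz inequality completes the proof. ∎

For a bounded function $h(y,R)$, let $\hat T$ be the average of $h\xi$ over $n$ fresh samples. By Lemma 1,
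$$T:=\mathbb E[\hat T\mid B]=\mathbb E_E[\varphi(Z)\,\xi],\qquad\varphi(Z):=\mathbb E[h(y,R)\mid Z].$$

Replace $\varphi$ here by a polynomial of degree $j$. An entry of the resulting tensor is a polynomial of degree at most $j$ in $B$, labelled by $2o$ distinct indices. It changes sign when the row and column of any one of these indices change sign in all the $B_k$. We obtain the following rule.

**Sign rule.** The entry vanishes if $j<o$. If $j=o$, each of its monomials is a product of entries of $B$ along a perfect matching of the $2o$ indices.

#### C.1.2 Contraction with earlier estimates

For $a\in[0,1]$, define $\mathcal V_a\subseteq\mathbb R^K$ as follows. A vector $v$ belongs to $\mathcal V_a$ if, for every small enough $\beta$ and all disjoint blocks $I,J$, some polynomial-time statistic $V$ of $O(n)$ samples satisfies
$$V=d^{-a/2}\sum_kv_k\bar B_k[I,J]+\mathcal E,\qquad
\mathbb E[\|\mathcal E\|^2\mid B]=O_{\mathbb P}(1),\qquad
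\sup_{\|U\|=1}\mathbb E[\langle\mathcal E,U\rangle^2\mid B]=O_{\mathbb P}(d^{-1}).\tag{4}$$

Each $\mathcal V_a$ is a subspace. It increases with $a$, because $V$ can be scaled down. Taking $V=0$ shows that $\mathcal V_1=\mathbb R^K$. Exchanging $I$ and $J$ and transposing shows that $\mathcal V_a$ is invariant under $(v_k)\mapsto(\sigma_kv_k)$.

Suppose that $a\in(0,1]^K$ satisfies $\mathbf 1_k\in\mathcal V_{a_k}$ for every $k$. For $s\ge1$, define
$$\Theta_s=\min\big\{c_{\mathbf o}+\langle a,\mathbf m\rangle+s:\ \mathbf m\le\mathbf o,\ |\mathbf o|=|\mathbf m|+s\big\}.$$

Call the legs $1,\dots,s$ *open* and the others *closed*. Each closed leg receives a type $k_\ell$ and an estimate $V_\ell$ as in (4), for $v=\mathbf 1_{k_\ell}$ and exponent $a_{k_\ell}$, on the blocks $I_\ell,J_\ell$. These estimates use disjoint samples. We write $T(V)$ for the contraction of $T$ with them.

A *typed matching* $\pi$ is a perfect matching of the $2s$ open blocks with a type on each pair. Pairs are oriented by the order $I_1,J_1,I_2,\dots$. Let $\bar B_\pi$ be the tensor product of the corresponding matrices $\bar B_k[I,J]$. Let $\partial_\pi$ be the product of the corresponding derivatives $\partial_{ijk}$, where $i,j$ are the tokens carried by $I,J$.

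**Lemma 4.** *Assume that $\Theta_{s'}\ge\theta$ for all $s'>s$. Fix $\mathbf m$. Let $\mathbf o$ minimize $c_{\mathbf o}$ subject to $\mathbf o\ge\mathbf m$ and $|\mathbf o|=|\mathbf m|+s$, and assume that $c_{\mathbf o}<\infty$. Put $\lambda=d^{-(c_{\mathbf o}+\langle a,\mathbf m\rangle)/2}$. With $o=|\mathbf o|$ legs, one can choose $h$, the tokens and the closed types so that*
$$\beta^{-2|\mathbf m|}\,T(V)=\lambda\sum_\pi\gamma_\pi\bar B_\pi+\mathcal R,\qquad\mathbb E[\|\mathcal R\|^2\mid B]=O_{\mathbb P}\big(\lambda^2/d+d^s/n\big).\tag{5}$$
*The constants $\gamma_\pi$ do not depend on $d$ or $\beta$. One of them is nonzero for a matching that pairs each $I_\ell$ with $J_\ell$ and whose types have multi-degree $\mathbf o-\mathbf m$.*

*Proof.* Write $c=c_{\mathbf o}$.

**Step 1: The test function.** By Lemma 1, there is $\partial^\alpha=\prod_{\ell=1}^o\partial_{i_\ell j_\ell k_\ell}$ of multi-degree $\mathbf o$ with $D_{\alpha,c}\not\equiv0$. Order its factors so that the closed legs have multi-degree $\mathbf m$. Take $h=\chi(R)D_{\alpha,c}(y,R)$, where $\chi\ge0$ is a smooth cutoff with large compact support.

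The Hermite component $\varphi_{\mathbf o'}$ of $\varphi$ then has norm $O(d^{-c_{\mathbf o'}/2})$. The matrix $R$ is a normalized sum of $d$ i.i.d. matrices. So expectations of smooth compactly supported functions of $R$ converge to their Gaussian values at rate $O(d^{-1/2})$. Consequently, whenever $\alpha'$ has a multi-degree $\mathbf o'$ with $c_{\mathbf o'}\ge c$,
$$\partial^{\alpha'}_U\,\mathbb E\varphi(Z+U)\big|_{U=0}=d^{-c/2}\big(\gamma_{\alpha'}+O(d^{-1/2})\big).\tag{6}$$
Here $\gamma_\alpha>0$, since it is an integral of $\chi D_{\alpha,c}^2$.

**Step 2: Expansion.** By the sign rule, components with $|\mathbf o'|<o$ contribute nothing to $T$. By Lemma 3, the components of degree above a large constant $N$ together contribute squared norm $O_{\mathbb P}(d^{o-N})$. This is negligible in (5). Finitely many components remain.

Expand each $V_\ell$ using (4). Let $\mathcal M$ be the set of closed legs that receive the signal, the others receiving $\mathcal E_\ell$. Write $a(\mathcal M)=\sum_{\ell\in\mathcal M}a_{k_\ell}$ and $\zeta_\ell=\langle\xi_\ell,\bar B_{k_\ell}[I_\ell,J_\ell]\rangle$.

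Given $E$, the $\zeta_\ell$ are independent. The product formula for Wick polynomials gives
$$\varphi_{\mathbf o'}(Z)\prod_{\ell\in\mathcal M}\zeta_\ell=\sum_{\mathcal N\subseteq\mathcal M}:\!\Big(\prod_{\ell\in\mathcal N}\partial_{w_\ell}\Big)\varphi_{\mathbf o'}(Z)\prod_{\ell\in\mathcal M\setminus\mathcal N}\zeta_\ell\!:\,,$$
where $w_\ell=\operatorname{Cov}(Z,\zeta_\ell\mid E)\in\mathcal Z_{k_\ell}$ is bounded. The term $\mathcal N$ vanishes unless its multi-degree is at most $\mathbf o'$. Its Wick degree is $j=s'+|\mathcal M\setminus\mathcal N|$, where $s'=|\mathbf o'|-|\mathcal N|\ge s$.

Given $B$, the errors $\mathcal E_\ell$ are independent. By (4), contracting with each of them multiplies a conditional squared norm by $O_{\mathbb P}(1/d)$. Apply Lemma 3 with $\mathcal S$ equal to the set of legs outside $\mathcal M$. The term $(\mathbf o',\mathcal M,\mathcal N)$ of $T(V)$ has conditional squared norm of order at most
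$$d^{-a(\mathcal M)}\cdot d^{-(o-s-|\mathcal M|)}\cdot d^{-c_{\mathbf o'}}\cdot d^{\,o-|\mathcal M|-j}\ \le\ d^{\,s-(c_{\mathbf o'}+a(\mathcal N)+s')}\ \le\ d^{\,s-\Theta_{s'}}.$$
If $s'>s$, this is $O(d^s/n)$, and we place the term in $\mathcal R$.

**Step 3: The main term.** If $s'=s$, then $|\mathbf o'|=o$, and $\mathcal N=\mathcal M$ consists of all closed legs. In particular $\mathbf o'\ge\mathbf m$, so $c_{\mathbf o'}\ge c$.

By (2), $w_\ell=\beta^2U_{i_\ell j_\ell k_\ell}+O(d^{-1/2})$ in every $L^q$. By Lemma 3, dropping the errors costs $O_{\mathbb P}(\lambda^2/d)$ in squared norm. What remains is
$$\beta^{2|\mathbf m|}\,d^{-\langle a,\mathbf m\rangle/2}\;\mathbb E_E\big[\psi(Z)\,\xi_{\{1,\dots,s\}}\big],\qquad
\psi=\Big(\prod_{\ell>s}\partial_{i_\ell j_\ell k_\ell}\Big)\sum_{|\mathbf o'|=o}\varphi_{\mathbf o'}.$$
The polynomial $\psi$ has degree $s$ and norm $O(d^{-c/2})$. By the sign rule and permutation symmetry, the expectation is a linear combination of the $\bar B_\pi$.

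To find its coefficients, differentiate in the $s$ matched entries of $B$, using
$$\frac{\partial Z_k}{\partial(B_k)_{uv}}=\sum_{i,j}e_i(u)e_j(v)\,U_{ijk}.$$
Joint moments of finitely many entries of $\sqrt d\,E$ agree with those of independent standard Gaussians up to $O(d^{-1/2})$. The $2s$ indices are distinct, so the coefficient of $\bar B_\pi$ is $\partial_\pi\psi+O(d^{-(c+1)/2})$. Equation (6) now gives (5). The matching prescribed by $\alpha$ has coefficient $\gamma_\alpha>0$. ∎

#### C.1.3 The spectral step

**Lemma 5.** *If $\Theta_s<\theta$ for some $s\ge2$, then weak recovery is possible in polynomial time from $O(n)$ samples.*

*Proof.* Since $\Theta_s\ge s$, there is a largest such $s$. Apply Lemma 4 to a pair $(\mathbf o,\mathbf m)$ attaining $\Theta_s$. Then $n\lambda^2\asymp d^{s+g}$, where $g=\theta-\Theta_s>0$. In particular $\|\mathcal R\|=o_{\mathbb P}(\lambda)$.

**Step 1: The signal.** Unfold the left side of (5) into a matrix $\mathsf T$ whose rows are indexed by $I_1\times J_1$. Suppose that $\pi$ does not pair $I_1$ with $J_1$. Then the unfolding of $\bar B_\pi$ is a Kronecker product of two submatrices of $\bar B$ and a row vector of bounded norm. Its operator norm is $O_{\mathbb P}(1/d)$.

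Let $\lambda\mathsf T_0$ be the sum of the other terms. The range of $\mathsf T_0$ lies in $\mathcal W=\operatorname{span}\{\bar B_k[I_1,J_1]\}_k$, so its rank is at most $K$.

The tensors $\bar B_\pi$ have norms tending to $\beta^s$ and are asymptotically orthogonal. Indeed, the inner product of two distinct ones factors over the cycles formed by the two matchings. At least one factor is the trace of a product of independent centered submatrices, which is $O_{\mathbb P}(1/d)$. Hence
$$\|\mathsf T-\lambda\mathsf T_0\|_{\rm op}=o_{\mathbb P}(\lambda),\qquad\|\mathsf T_0\|_{\rm op}=\Theta_{\mathbb P}(1).$$

**Step 2: The noise.** Condition on $B$ and on the $V_\ell$, whose norms are $O_{\mathbb P}(1)$. Let $\hat{\mathsf T}_1,\hat{\mathsf T}_2$ be empirical versions of $\mathsf T$ from two fresh batches.

We use the following inequality [19]. For independent centered $d_1\times d_2$ matrices $Y_\mu$,
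$$\Big(\mathbb E\big\|\textstyle\sum_\mu Y_\mu\big\|_{\rm op}^2\Big)^{1/2}\lesssim\sqrt{v\log(d_1+d_2)}+\log(d_1+d_2)\Big(\mathbb E\max_\mu\|Y_\mu\|_{\rm op}^2\Big)^{1/2},$$
where $v$ is the larger of $\|\sum\mathbb EY_\mu Y_\mu^\top\|_{\rm op}$ and $\|\sum\mathbb EY_\mu^\top Y_\mu\|_{\rm op}$.

Let $A$ be a matrix of polynomial size that is independent of batch $i$. The product $\hat{\mathsf T}_iA^\top$ is an average of rank-one matrices. By (3), the two second-moment matrices of each summand have operator norms $O(\|A\|^2)$ and $O(d^2\|A\|_{\rm op}^2)$. Every $L^q$ norm of its operator norm is $O(d\|A\|)$. Since $n\ge d^2$, with high probability
$$\|(\hat{\mathsf T}_i-\mathsf T)A^\top\|_{\rm op}\le d^{o(1)}\,\frac{d\|A\|_{\rm op}+\|A\|}{\sqrt n}.$$

Taking $A=I$ gives $\|\hat{\mathsf T}_2\|_{\rm op}\le d^{o(1)}(\lambda+d^{s-1}/\sqrt n)$. Next take $A=\hat{\mathsf T}_2$ for the first batch and $A=\mathsf T$ for the second. Both have at most $d^2$ rows, so $\|A\|\le d\|A\|_{\rm op}$. We obtain
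$$\|\hat{\mathsf T}_1\hat{\mathsf T}_2^\top-\mathsf T\mathsf T^\top\|_{\rm op}\le d^{o(1)}\Big(\frac{d\lambda}{\sqrt n}+\frac{d^s}n\Big)=o(\lambda^2).$$

The top left singular vector of $\hat{\mathsf T}_1\hat{\mathsf T}_2^\top$ is therefore within $o_{\mathbb P}(1)$ of $\mathcal W$. Extend it by zeros to a $d\times d$ matrix. Its cosine with some $B_k$ is at least $\beta/\sqrt K-o_{\mathbb P}(1)$ in absolute value. ∎

#### C.1.4 Final proof of Theorem 1

The spaces $\mathcal V_a$ form a finite chain, and each splits into a symmetric and an antisymmetric part. After a change of basis, each is spanned by some of the $\mathbf 1_k$. Put $\bar a_k=\inf\{a:\mathbf 1_k\in\mathcal V_a\}$. Then
$$v\in\mathcal V_a\ \text{ and }\ v_k\ne0\quad\Longrightarrow\quad\bar a_k\le a.\tag{7}$$
Fix $0<\eta<\min\{1,\theta-\theta_*\}$.

Suppose first that some $\bar a_k=0$. Average $d^{2\eta}$ independent copies of (4) with $a=\eta$ and $v=\mathbf 1_k$. The squared error is $O_{\mathbb P}(d^{-1}+d^{-2\eta})$, while the squared signal has order $d^{-\eta}$. This gives weak recovery.

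Suppose next that all $\bar a_k>0$, and put $a_k=\min\{1,\bar a_k+\eta\}$. If $\Theta_s<\theta$ for some $s\ge2$, Lemma 5 applies. Assume instead that $\Theta_s\ge\theta$ for all $s\ge2$. We derive a contradiction.

By (1) and $\theta-\eta>\theta_*$, there are $k$ and $\mathbf o=\mathbf m+\mathbf 1_k$ with
$$a':=2-\theta+c_{\mathbf o}+\langle a,\mathbf m\rangle<a_k-\eta\le\bar a_k.$$
We may assume that $k$ minimizes $c_{\mathbf m+\mathbf 1_k}$. Otherwise a minimizer lowers $a'$ by at least $1$, which makes it negative, so the inequality $a'<\bar a_k$ holds for that minimizer too.

Apply Lemma 4 with $s=1$, and set
$$V'=d^{\theta/2-1}\beta^{-2|\mathbf m|}\,\hat T(V).$$
Its main term is $d^{-a'/2}\sum_lv_l\bar B_l[I_1,J_1]$, where $v$ is fixed and $v_k\ne0$. The remainder in (5) contributes conditional squared norm $O_{\mathbb P}(d^{-a'-1}+d^{-1})$. By (3), the sampling noise has conditional covariance of operator norm $O_{\mathbb P}(d^{-2})$, and hence of trace $O_{\mathbb P}(1)$.

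If $a'\ge0$, then $V'$ satisfies (4) with exponent $a'$. If $a'<0$, then $d^{a'/2}V'$ satisfies (4) with exponent $0$. Thus $v\in\mathcal V_{\max\{a',0\}}$, which contradicts (7). ∎

### C.2 Proof of Theorem 2

We may assume that $\mathbb Ex=0$. Below, $C_0$ denotes a constant that may change from line to line.

**Step 1: Reduction to cumulants.** Let $\mathbb Q$ be the law of one sample $z=(X,y)$ after averaging over $B$. Given $B$, the density of a sample with respect to $\mathbb Q$ is
$$\Lambda_B(z)=\frac{p(y\mid G)}{F_y(tR,C)}\in[\delta^2,\delta^{-2}].$$
For a set $A$ of samples, let $g_A$ be the joint cumulant of $x$ and $(\Lambda_B(z_\mu))_{\mu\in A}$ under the prior on $B$. We have $\int\Lambda_B\,d\mathbb Q=1$, and joint cumulants involving a constant vanish. Hence $g_A$ has $\mathbb Q$-integral zero in each $z_\mu$. Define
$$u=\sum_{1\le|A|\le D}\frac{g_A}{\prod_{\mu\in A}\Lambda_B(z_\mu)}.$$

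Let $f$ depend only on a set $A'$ of at most $D$ samples. The terms with $A\not\subseteq A'$ do not contribute to $\mathbb E[fu]$. The moment–cumulant formula then gives
$$\mathbb E[fu]=\int f\sum_{A\subseteq A'}g_A\;\mathbb E_B\!\prod_{\mu\in A'\setminus A}\!\Lambda_B(z_\mu)\;d\mathbb Q^{A'}
=\int f\;\mathbb E_B\Big[x\prod_{\mu\in A'}\Lambda_B(z_\mu)\Big]d\mathbb Q^{A'}=\mathbb E[fx].$$
By linearity and Cauchy–Schwarz, $\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb Eu^2$ for every $f$ of sample degree at most $D$.

Given $B$, the summands of $u$ are orthogonal. Writing $g_m=g_{\{1,\dots,m\}}$, we get
$$\mathbb Eu^2\le\sum_{m=1}^D(n/\delta^2)^m\,\|g_m\|^2_{L^2(\mathbb Q^m)}.\tag{8}$$

**Step 2: Choice of weights.** Fix $\theta_1\in(\theta,\theta_*)$ with $\theta_1>0$. By (1), there are a basis and $a$ such that
$$c_{\mathbf o}+\langle a,\mathbf o\rangle-2a_k\ge\theta_1-2\qquad\text{whenever }o_k\ge1,\tag{9}$$
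with uniform slack. Raising the zero entries of $a$ slightly lowers the left side by at most the same amount. So we may assume that all $a_k>0$.

For a large constant $N$, inequality (9) remains true with $c_{\mathbf o}$ replaced by
$$\tilde c_{\mathbf o}=\min\{c_{\mathbf o},N\}\ \text{ if }|\mathbf o|\le N,\qquad\tilde c_{\mathbf o}=0\ \text{ otherwise}.$$
Choose $\eta\in(0,1/4)$ with $(1-4\eta)\theta_1>\theta+2\eta$. Put $D=\lfloor d^\eta\rfloor$, $\rho=d^{-1+2\eta}$ and $\bar\rho=d^{-1+4\eta}$.

The target $x$ is a polynomial in $Z_0=E_0BE_0^\top$, where the rows of $E_0$ are finitely many coordinate vectors. Let $E_\mu,R_\mu,Z_\mu$ belong to sample $\mu$. Consider the event
$$\|E_\mu E_{\mu'}^\top\|_{\rm op}^2\le\rho\quad(0\le\mu<\mu'\le m),\qquad\|R_\mu\|\le d^\eta\quad(1\le\mu\le m).$$
Its complement has probability $\exp(-\Omega(d^{2\eta}))$. The cumulant formula always gives $|g_m|\le(C_0m)^{m+1}$. Since $m\le d^\eta$, the complement contributes $O(d^{-\infty})$ to (8). We now work on this event.

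**Step 3: Diagram expansion.** Expand $x$ and each $\Lambda_B(z_\mu)$ in orthonormal Hermite polynomials of $Z_0$ and $Z_\mu$. By Lemma 1, a coefficient of $\Lambda_B(z_\mu)$ of multi-degree $\mathbf o$ is at most $C_0\rho^{\tilde c_{\mathbf o}/2}$ in absolute value. The constant is uniform in $\mathbf o$, because for $|\mathbf o|>N$ we use only the boundedness of $\Lambda_B$.

The joint covariance of $(Z_0,\dots,Z_m)$ is within $m\rho=o(1)$ of the identity. Its density with respect to the product law is therefore square-integrable, which justifies expanding the cumulant term by term.

Consider Hermite polynomials of total degrees $o_0,\dots,o_m$. Their joint cumulant is a sum over connected diagrams without loops, in which vertex $\mu$ has $o_\mu$ legs. An edge has weight at most $\rho$ in absolute value, and weight zero unless its two legs have the same type.

Let $\omega$ be a standard Gaussian variable. By Hölder's inequality and hypercontractivity, the number of diagrams is at most
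$$\mathbb E\prod_{\mu=0}^m\mathrm{He}_{o_\mu}(\omega)\le\prod_{\mu=0}^m m^{o_\mu/2}\sqrt{o_\mu!}.$$
Each $Z_\mu$ has bounded dimension, so the normalization of the Hermite polynomials cancels $\sqrt{o_\mu!}$ up to a factor $C_0^{o_\mu}$. Let $e=\frac12\sum_\mu o_\mu$ be the number of edges. The corresponding term of $g_m$ is then bounded by
$$C_0^m\;\bar\rho^{\;e+\frac12\sum_{\mu\ge1}\tilde c_{\mathbf o_\mu}}\;\prod_{\mu=0}^m\big(C_0d^{-\eta}\big)^{o_\mu/2}.\tag{10}$$

**Step 4: The spanning tree.** If the term is nonzero, it has a connected diagram in which every edge joins legs of the same type. Choose a spanning tree rooted at $0$. At each vertex $\mu\ge1$, apply (9) with $k$ equal to the type of the edge to its parent. Sum these inequalities over $\mu$.

A tree edge of type $k$ contributes $-a_k$ at its child. It contributes $+a_k$ at its parent, unless the parent is the root. Each of the other $e-m$ edges contributes at most $2$. Hence
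$$\sum_{\mu\ge1}\tilde c_{\mathbf o_\mu}+2(e-m)\ge(\theta_1-2)m.$$
The exponent of $\bar\rho$ in (10) is thus at least $\theta_1m/2$.

The last product in (10), summed over all Hermite indices, is at most $C_0^m$. Therefore $|g_m|\le C_0^m\bar\rho^{\,\theta_1m/2}$, and (8) gives
$$\mathbb Eu^2\le\sum_{m\ge1}\big(C_0\,d^{\,\theta-(1-4\eta)\theta_1}\big)^m+O(d^{-\infty})=O(d^{-2\eta}).$$
This proves the theorem. ∎

## D Theory in Section 4

### D.1 Proof of Corollary 1

Under the Gaussian law with token covariance $C=I+\epsilon R$, scores of different heads are independent. Within a head, $G_{ij}$ and $G_{i'j'}$ have covariance $C_{ii'}C_{jj'}$, plus $C_{ij'}C_{ji'}$ in the symmetric case. Adjacent scores therefore have correlation $\epsilon R_{uv}+O(\epsilon^2)$, where $u,v$ are their other endpoints. All other correlations are $O(\epsilon^2)$, and variances are $1+O(\epsilon)$.

Expand the expected product of signs in the standardized means and the correlations. By the heat equation, the coefficient of a monomial is a positive multiple of $\prod_e s_{\deg(e)}$. Here $\deg(e)$ counts the factors that involve the score $e$, and $s_j$ is the $j$-th derivative of $u\mapsto\mathbb E\operatorname{sign}(\omega+u)$ at zero. We have $s_1>0$, and $s_j=0$ for even $j$. So every score must have odd degree.

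**Lower bound.** Suppose that a monomial contains $o$ means, $n_1$ adjacent correlations and $n_2$ other correlations. It contributes only at orders $c\ge n_1+2n_2$ in $\epsilon$. Every score appears, so $o+2n_1+2n_2\ge m$. A component of odd size has odd total degree. It must therefore contain a mean or an endpoint of a non-adjacent correlation, which gives $o+2n_2\ge r$. Thus
$$c^{(o)}+\frac o2\ge\frac m2,\qquad c^{(o)}+o\ge\frac{m+r}2.\tag{11}$$
Lemma 2 with $a=\frac12$ and $a=1$ gives $\theta_*\ge(m+\max\{r,2\})/2$.

**Upper bound.** The neighbours of a score are covered by two cliques, so the adjacency graph is claw-free. Every connected claw-free graph of even order has a perfect matching [20]. Remove a non-cut vertex from each odd component. We obtain a matching that misses exactly $r$ scores.

For $r\le o\le m$ with $o\equiv m\pmod2$, there is consequently a matching that misses a set $U$ of $o$ scores. The coefficient of $\epsilon^{(m-o)/2}\prod_{e\in U}M_e$ is $s_1^m$ times a sum of products of entries of $R$, one for each perfect matching of the complement of $U$. This polynomial is nonzero, because its coefficients are nonnegative. Hence
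$$c^{(o)}\le(m-o)/2.\tag{12}$$

If $r\ne1$, take $o=\max\{r,2\}$ and use $\theta_*\le c^{(o)}+o$. If $r=1$, then $\kappa\le(m+1)/2$, and Lemma 2 gives $\theta_*\le1+m/2$. ∎

### D.2 Proof of Corollary 2

Iterating part 1 of Lemma 2 gives $o^\star\le o+2c^{(o)}$. Part 2 of that lemma with $a=\frac12$ then gives the lower bound. The upper bound follows from $c^{(o^\star)}=0$ and part 3 of the lemma.

For the second claim, choose a direction $u\in\mathbb R^{L-1}$ in the means of $(G_{1j})_{j\ge2}$ such that $\partial_u^{o^\star}F_y(0,I)\ne0$ on a set of labels of positive measure. Take $R=0\oplus uu^\top$. These scores then have covariance $I+\epsilon uu^\top$, so $\partial_\epsilon=\frac12\partial_u^2$. By continuity in $R$, we get $c^{(o)}\le(o^\star-o)/2$ for the value $o\in\{1,2\}$ that has the parity of $o^\star$. Part 3 of Lemma 2 completes the argument.

For a single tied head, $tR$ ranges over all of $\mathcal Z$. Since $F_y(\cdot,\mathcal C)$ is nonconstant, $c^{(1)}=0$. Hence $\kappa=1$ and $\theta_*=2$. ∎

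### D.3 Proof of Corollary 3

By Lemma 2, either $\theta_*=2$ or $\kappa\le\theta_*\le\kappa+\frac12$, where $\kappa$ is an integer.

**Rationality.** For a basis $O$, let $\mathcal U_k(O)\subseteq\mathbb N^{1+K}$ consist of the points that dominate coordinatewise some $(c_{\mathbf o},\mathbf o)$ with $o_k\ge1$. By Dickson's lemma, this set has finitely many minimal elements. For a fixed basis, (1) is therefore a finite linear program with integer data, and its value is rational.

It suffices to show that only finitely many sets $\mathcal U_k(O)$ occur. Derivatives transform polynomially in $O$, so the absence of a given point from $\mathcal U_k(O)$ is a Zariski-closed condition. On an irreducible algebraic set of bases, the union of the $\mathcal U_k(O)$ has finitely many minimal elements. Outside a proper closed subset, $\mathcal U_k(O)$ contains all of them and so equals this union. Noetherian induction proves finiteness.

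**All fractional parts occur.** Let $0\le j/q\le1/2$ with $q\ge2$, and put $b=q-j\ge1$. Use one centered symmetric head. Let the label consist of two parities on disjoint tokens, with independent noise. The first comes from a star with $2b+1$ scores, and the second from a matching with $q+1$ scores.

By (12), $c^{(1)}\le b$ and $c^{(q+1)}=0$. Since $K=1$, formula (1) gives
$$\theta_*\le2+\max_{a\in[0,1]}\min\{b-a,\ (q-1)a\}=b+1+\frac jq.$$
The maximum is attained at $a=b/q\in[\frac12,1]$.

For the reverse inequality, fix this $a$. The label density is an affine combination of three products of signs: those of the star, of the matching, and of their union. For a pattern with parameters $(m,r)$, a convex combination of the two inequalities in (11) gives
$$c^{(o)}+ao\ge\frac m2+\Big(a-\frac12\Big)r.$$
The right side equals $b+a$ for the star and for the matching, and $2(b+a)$ for their union. Lemma 2 therefore gives $\theta_*\ge2+b-a=b+1+j/q$. ∎
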